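# The Nyström $M$-HSIC Permutation Test: Exact Landmark Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Nyström $M$-HSIC estimates the Hilbert-Schmidt independence criterion of $M\ge2$ random variables from $n$ observations and $n'\ll n$ landmarks. Its guarantees concern estimation, but in applications it serves as the statistic of a permutation test. We determine how many landmarks this test needs. For Matérn kernels under a mild smoothness condition, it asymptotically makes the same decisions as the quadratic-time test at every null distribution if and only if $n'\gtrsim n^{2/3}$. Over the distributions with effective dimension $o(\lambda^{-\gamma})$, the exact threshold is $n^{2/(4-\gamma)}$ for testing and $n^{1/(2-\gamma)}$ for estimation. Below the testing threshold, the test can lose all local power, also with the Gaussian kernel. There are even alternatives with HSIC of order $n'^{-1/2}$ against which its power tends to zero. The cause is a term that depends essentially only on the landmarks. A change in how landmarks are drawn and reused cancels this term, and any diverging number of landmarks then recovers the full local power.

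## 1 Introduction

The Hilbert-Schmidt independence criterion (HSIC; Gretton et al., 2005) is the distance between the kernel mean embeddings of a joint distribution and of the product of its marginals. With universal kernels it characterizes the joint independence of $M\ge2$ variables (Szabó and Sriperumbudur, 2018). Its V-statistic estimator (V-HSIC; Pfister et al., 2018) takes quadratic time and converges at the rate $n^{-1/2}$, which is minimax optimal (Kalinke and Szabó, 2024; Cribeiro-Ramallo et al., 2026).

Kalinke and Szabó (2023) introduced Nyström $M$-HSIC (N-MHSIC), which costs $\mathcal O(Mn'^3+Mn'n)$. Building on Chatalic et al. (2022), they showed that $n'=n^{1/(2-\gamma)}\log n$ landmarks preserve the rate $n^{-1/2}$ when the effective dimensions are $\mathcal O(\lambda^{-\gamma})$. Their experiments calibrate the estimator by permutations, with $n'$ a multiple of $\sqrt n$.

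Power guarantees are available for other accelerated tests. These include two-sample tests (Domingo-Enrich et al., 2023; Chatalic et al., 2025; Choi et al., 2026) and Nyström kernel Stein tests (Kalinke et al., 2026). The Nyström analyses among them give sufficient conditions, under which the approximation error is as small as the statistical error. To our knowledge, the power of the N-MHSIC test has not been analyzed.

A permutation test is unaffected by an error that all permuted statistics share. Hence the relevant quantity is how much the Nyström error *fluctuates* from one set of landmarks to the next. Starting from this observation, we make the following **contributions**, summarized in Table 1.

1. We bound the variance of the squared Nyström error for products of Matérn kernels and arbitrary distributions.
2. We find the necessary and sufficient number of landmarks for the N-MHSIC test to match the V-HSIC test. It is polynomially smaller than the number needed for estimation, which we also determine exactly.
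3. We show that the uniform separation rate of the N-MHSIC test is $n'^{-1/2}$, the rate that V-HSIC attains on the landmarks alone.
4. We give a modified test that has finite-sample level, is consistent, and matches the V-HSIC test whenever $n'\to\infty$.

**Table 1.** Number of landmarks for null distributions with effective dimension $o(\lambda^{-\gamma})$. The case $\gamma=1$ imposes no restriction.

| Goal | Landmarks | For $\gamma=1$ | Status |
|---|---|---|---|
| N-MHSIC has error $\mathcal O_P(n^{-1/2})$ | $n^{1/(2-\gamma)}\log n$ | – | sufficient (Kalinke and Szabó, 2023) |
| N-MHSIC has error $\mathcal O_P(n^{-1/2})$ | $n^{1/(2-\gamma)}$ | $n$ | exact (Proposition 4.1) |
| **N-MHSIC test matches V-HSIC test** | $n^{2/(4-\gamma)}$ | $n^{2/3}$ | exact (Proposition 4.1) |
| Modified test matches V-HSIC test | any $n'\to\infty$ | any $n'\to\infty$ | sufficient (Proposition 5.1) |

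Section 2 fixes the notation, and Section 3 recalls the estimators and their tests. Section 4 contains the results on N-MHSIC, and Section 5 the modified test. The proofs are in the appendix.

## 2 Notations

Let $M\ge2$ and $\mathbb R^d=\times_{m=1}^M\mathbb R^{d_m}$. Each $k_m$ is a fixed continuous kernel on $\mathbb R^{d_m}$, with $k_m(x,x)=1$ and an injective canonical feature map $\phi_m$. The kernel $k=\otimes_m k_m$ has feature map $\phi=\otimes_m\phi_m$ and reproducing kernel Hilbert space $\mathcal H$. The Matérn kernel with smoothness $\nu_m>0$ and length scale $\ell_m$ has spectral density proportional to $(\ell_m^{-2}+|\xi|^2)^{-\nu_m-d_m/2}$. The choice $\nu_m=1/2$ gives the Laplace kernel.

For $X\sim\mathbb P$ with marginals $\mathbb P_m$, write
$$\mu=\mathbb E\phi(X),\qquad \mu_m=\mathbb E\phi_m(X_m),\qquad C_X=\mu-\otimes_m\mu_m,\qquad \mathrm{HSIC}(\mathbb P)=\|C_X\|.$$
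With $\Sigma=\mathbb E[\phi(X)\otimes\phi(X)]$, the effective dimension is $\mathcal N_X(\lambda)=\operatorname{tr}\Sigma(\Sigma+\lambda I)^{-1}$. For a finite set $Z$, let $\Pi_Z$ be the orthogonal projection onto the span of $\phi(Z)$. Then $\Pi_Z^\perp=I-\Pi_Z$ projects onto the functions that vanish on $Z$.

A **null distribution** is a product $\mathbb P=\otimes_m\mathbb P_m$ in which no factor is a point mass. For $\gamma\in(0,1]$, let $\mathcal P_\gamma$ consist of the null distributions with $\mathcal N_X(\lambda)=o(\lambda^{-\gamma})$ as $\lambda\to0$. Since $\Sigma$ is trace-class, $\mathcal P_1$ contains every null distribution.

A **local alternative** at $\mathbb P$ is a sequence $\mathbb P^{(n)}$ whose $n$-fold products are contiguous to those of $\mathbb P$. An example is $\mathrm d\mathbb P^{(n)}=(1+h/\sqrt n)\,\mathrm d\mathbb P$ with $h$ bounded and centered.

Throughout, $n'=n'(n)\le n$ and $n'\to\infty$. We abbreviate "with probability tending to one" by whp. The constants $c,C>0$ never depend on $n$ or $n'$.

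## 3 Existing HSIC Tests

### 3.1 The Estimators

Given i.i.d. rows $X^1,\dots,X^n$, let $\hat\mu$ and $\hat\mu_m$ be the empirical embeddings. Put $\hat\mu_\otimes=\otimes_m\hat\mu_m$ and $\hat C=\hat\mu-\hat\mu_\otimes$.

N-MHSIC draws $n'$ indices uniformly with replacement and uses the corresponding rows as the landmark set $Z$. Write $\Pi=\Pi_Z$. Let $\Pi_m$ be the analogous projection for the $m$-th components of the landmarks, and let $Q=\otimes_m\Pi_m$. The Nyström weights of Kalinke and Szabó (2023) solve least-squares problems, so the two squared estimators are
$$T^{\mathrm V}=\|\hat C\|^2,\qquad T^{\mathrm N}=\|\Pi\hat\mu-Q\hat\mu_\otimes\|^2. \tag{1}$$

### 3.2 Calibration by Permutations

Fix $R\ge1$ and a level $\alpha$ with $\alpha(R+1)\in\{1,\dots,R\}$. Copy $0$ is the original sample. For $r=1,\dots,R$, copy $r$ is obtained by applying independent uniform permutations to components $2,\dots,M$. The statistic is recomputed on each copy, and the test rejects if
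$$1+\#\{r\ge1:T_r\ge T_0\}\le\alpha(R+1). \tag{2}$$

For N-MHSIC, each copy takes its landmarks from its own rows. The indices may be reused or redrawn, and all our results cover both variants. Zhang et al. (2018) likewise renew the landmarks for every permutation. Both tests have level $\alpha$ by exchangeability.

We say that a test **matches** the V-HSIC test at a null distribution $\mathbb P$ if, using the same permutations, the two make the same decision whp. By contiguity, their powers then differ by $o(1)$ under every local alternative. A test is **locally powerless** at $\mathbb P$ if its power tends to $\alpha$ under every local alternative.

## 4 The Power of the Nyström $M$-HSIC Test

The range of $\Pi$ is spanned by the features of the landmarks. The range of $Q$ is spanned by the features of the whole grid formed by their components. This mismatch adds a term to the statistic.

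**Lemma 4.1 (Decomposition).** For any set of landmarks,
$$T^{\mathrm N}=\|\Pi\hat C\|^2+\|(Q-\Pi)\hat\mu_\otimes\|^2. \tag{3}$$
If $\mathbb P$ is a null distribution and $\beta:=\|(Q-\Pi)\mu\|^2$, then N-MHSIC satisfies
$$T^{\mathrm N}=T^{\mathrm V}+\beta+o_P(n^{-1})+\sqrt\beta\cdot\mathcal O_P\big(n^{-1/2}n'^{-1/4}\big). \tag{4}$$

The term $\beta$ depends on the data only through the landmarks. To control it, we first show that distant regions interact weakly, wherever the landmarks lie. Let $B_j=j+[0,1)^d$ for $j\in\mathbb Z^d$. The next two lemmas also hold for $M=1$.

**Lemma 4.2 (Decay of residual correlations).** For Matérn kernels there are $C,\theta>0$ such that the following holds for every finite $Z\subset\mathbb R^d$. If $W_j$ is the closed span of $\Pi_Z^\perp\phi(B_j)$, then
$$|\langle f,g\rangle|\le Ce^{-\theta|j-j'|}\|f\|\,\|g\|\qquad(f\in W_j,\ g\in W_{j'}).$$

**Lemma 4.3 (Mean and variance of the Nyström error).** Let $\eta\in(0,1)$, and let the kernels be Matérn with $\nu_m>(2-\eta)d_m/4$ for all $m$. For any probability measure $\mathbb P$ on $\mathbb R^d$, put $p_j=\mathbb P(B_j)$ and
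$$D(t)=\sum_j\min\{tp_j,(tp_j)^\eta\}\le t.$$
If $Z$ consists of $N$ i.i.d. points from $\mathbb P$, then $\mathcal E=\|\Pi_Z^\perp\mu\|^2$ satisfies
$$\mathbb E\,\mathcal E\le C\,\frac{D(N)}{N^2},\qquad \operatorname{Var}\mathcal E\le C\,\frac{D(N)}{N^4}.$$
The constant does not depend on $\mathbb P$.

Our main result follows.

**Proposition 4.1 (Exact landmark thresholds).** Let $\gamma\in(0,1]$, and let the kernels be Matérn with $\nu_m>(2-\gamma)d_m/4$ for all $m$.

**(a) Testing.** The N-MHSIC test matches the V-HSIC test at every $\mathbb P\in\mathcal P_\gamma$ if and only if
$$\liminf_{n\to\infty}\ n'/n^{2/(4-\gamma)}>0.$$
Otherwise it is locally powerless at some $\mathbb P\in\mathcal P_\gamma$ along a subsequence.

**(b) Estimation.** One has $\sqrt{T^{\mathrm N}}=\mathcal O_P(n^{-1/2})$ at every $\mathbb P\in\mathcal P_\gamma$ if and only if
$$\liminf_{n\to\infty}\ n'/n^{1/(2-\gamma)}>0.$$

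The negative statements in (a) and (b) hold for all Matérn kernels and for Gaussian kernels.

The testing threshold is also attained by standard distributions.

**Proposition 4.2 (Student data).** Let $d_m=1$, and let the kernels be Matérn with $\nu_m\ge1/2$. Let $\mathbb P_1$ be Student's distribution with $q>0$ degrees of freedom, and let the other marginals be standard normal. Put $n_*=n^{(2q+2)/(4q+3)}$. At $\otimes_m\mathbb P_m$, the N-MHSIC test matches the V-HSIC test if $n'/n_*\to\infty$. It is locally powerless if $n'/n_*\to0$.

**Remark 1.**

- **Break-even point.** The cost $Mn'^3+Mn'n$ is subquadratic exactly when $n'=o(n^{2/3})$. By (a) with $\gamma=1$, these are exactly the choices for which the test loses its local power at some null distribution.
- **The choice $n'\asymp\sqrt n$.** In Proposition 4.2, this choice is locally powerless for every $q$. For Cauchy data the threshold is $n^{4/7}$.
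- **Boundedness alone does not give Lemma 4.3.** Take the uniform distribution on $\{\pm1\}\times\{1,\dots,N^2\}$ and the kernel $\frac12(1+ss'\mathbf 1\{i=i'\})$ between $(s,i)$ and $(s',i')$. Then $\mathcal E=0$ if two landmarks differ only in sign, and $\mathcal E\ge1/(2N+2)$ otherwise. Both events have probability bounded away from zero, so the variance is at least $cN^{-2}$.
- **Scope.** For scalar components, the smoothness condition covers every $\nu_m\ge1/2$. We do not prove sufficiency for the Gaussian kernel or for Matérn kernels that violate the condition.

Local power refers to a fixed null distribution. Uniformly over all alternatives, calibration gives no gain.

**Proposition 4.3 (Uniform separation rate).**

**(a)** For all kernels as in Section 2 and all $\mathbb P$ with $\mathrm{HSIC}(\mathbb P)>0$, the type II error of the N-MHSIC test is at most $C/(\sqrt{n'}\,\mathrm{HSIC}(\mathbb P))$. That of the V-HSIC test is at most $C/(\sqrt n\,\mathrm{HSIC}(\mathbb P))$. Here $C$ depends only on $M$ and $R$.

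**(b)** For Gaussian or Matérn kernels and $n'=o(n)$, there are distributions $\mathbb P^{(n)}$ with $\mathrm{HSIC}(\mathbb P^{(n)})\ge c/\sqrt{n'}$ under which the power of the N-MHSIC test tends to zero.

By (a), the power of the V-HSIC test tends to one under the alternatives in (b).

## 5 Proposed Test

The second term of (3) is the same for all copies if they share their landmarks. This suggests the following **shuffled-landmark test**.

1. Draw $n'$ landmarks, sampling each component independently from its empirical marginal.
2. Compute $T^{\mathrm N}$ from (1) on all $R+1$ copies with these same landmarks, and apply (2).

The total cost is $\mathcal O(Mn'^3+RMn'n)$. Sharing one set of landmarks across permutations is also how Chatalic et al. (2025) calibrate their two-sample test.

**Proposition 5.1 (Guarantees for the shuffled-landmark test).** For all kernels as in Section 2, this test has level $\alpha$ for every $n$. If $n'\to\infty$, however slowly, it matches the V-HSIC test at every null distribution. Its power also tends to one under every fixed $\mathbb P$ with $\mathrm{HSIC}(\mathbb P)>0$.

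**Remark 2 (Why shuffle).** Landmarks from the joint distribution can be blind to dependence once the second term of (3) is cancelled.

Let $M=2$ and $k_m(x,y)=a^{(x-y)^2}$, where $a\in(0,1)$ solves $a^3+a^2+a=1$. On $\{-1,0,1\}^2$, put mass $1/12$ on each corner, $1/6$ on each edge midpoint, and none on the center. The marginals are uniform, and
$$C_X=-\tfrac19\,g\otimes g\ne0,\qquad g=\phi_1(0)-\tfrac12\phi_1(-1)-\tfrac12\phi_1(1).$$
Since $g(\pm1)=a-(1+a^4)/2=0$, the function $C_X$ vanishes on the support of $\mathbb P$. Thus $\Pi C_X=0$ for every set of landmarks drawn from $\mathbb P$.

## A Appendix

### A.1 External Theorems and Lemmas

We use the Sobolev embedding theorem, the i.i.d. central limit theorem (CLT) in separable Hilbert spaces, and the following three results.

**Theorem A.1 (Efron–Stein; Boucheron et al., 2013, Theorem 3.1).** Let $F$ be a bounded function of independent variables. Let $F^{(j)}$ be its value after the $j$-th variable is replaced by an independent copy. Then $\operatorname{Var}F\le\sum_j\mathbb E(F-F^{(j)})_+^2$. This extends to countably many variables by martingale convergence.

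**Theorem A.2 (Sperner, 1928).** For $V\ge1$, an antichain in $\{0,1\}^V$ has at most $\binom V{\lfloor V/2\rfloor}\le2^V/\sqrt V$ elements.

**Theorem A.3 (CLT under local dependence; Baldi and Rinott, 1989).** Let $S_n$ be a sum of $\mathcal O(n)$ centered, uniformly bounded variables with a dependency graph of uniformly bounded degree. If $\operatorname{Var}(S_n)/n\to\sigma^2$, then $S_n/\sqrt n$ converges in law to a centered normal variable with variance $\sigma^2$.

### A.2 Proofs

Let $\mathcal I$ be the set of distinct landmark indices and $N=|\mathcal I|$. Then $\mathbb EN\in[n'/2,n']$, and $\operatorname{Var}N\le n'$ by Theorem A.1. Given $\mathcal I$, the landmarks are $N$ i.i.d. points, independent of the other rows.

Under a null distribution, every permuted copy with its landmarks has the same law as copy $0$. We write $\mathcal E=\|\Pi^\perp\mu\|^2$ and $\mathcal E_m=\|\Pi_m^\perp\mu_m\|^2$.

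#### A.2.1 Proof of Lemma 4.1

The range of $\Pi$ lies in that of $Q$, so $Q-\Pi$ is a projection orthogonal to $\Pi$. The identity $\Pi\hat\mu-Q\hat\mu_\otimes=\Pi\hat C-(Q-\Pi)\hat\mu_\otimes$ therefore gives (3).

Now let $\mathbb P$ be a null distribution, and put $f=(Q-\Pi)\mu$. By (3),
$$T^{\mathrm N}-T^{\mathrm V}-\beta=-\|\Pi^\perp\hat C\|^2+\|(Q-\Pi)(\hat\mu_\otimes-\mu)\|^2+2\langle f,\hat\mu_\otimes-\mu\rangle.$$

**Quadratic terms.** Let $\mathcal H_0$ be the closed span of $\phi(\times_m\operatorname{supp}\mathbb P_m)$. Every neighborhood of a point of this product set contains a landmark whp. By continuity of $\phi$, we get $\Pi^\perp h=o_P(1)$ for each $h\in\mathcal H_0$. Projections are contractions, so the convergence is uniform on compact sets. Hence
$$\Pi^\perp h_n=o_P(1)\quad\text{for every tight sequence of random elements }h_n\in\mathcal H_0. \tag{5}$$

The sequences $\sqrt n\,\hat C$ and $\sqrt n(\hat\mu_\otimes-\mu)$ are tight by the CLT and (6) below. Both quadratic terms are therefore $o_P(1/n)$. Applying (5) to $N^{-1/2}\sum_{i\in\mathcal I}(\phi(X^i)-\mu)$ also gives $\beta\le\mathcal E=o_P(1/n')$.

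**Cross term.** Expanding the tensor product yields
$$\hat\mu_\otimes-\mu=\frac1n\sum_{i=1}^n\zeta(X^i)+\mathcal O_P(1/n),\qquad \zeta(x)=\sum_m\big(\mathbb E[\phi(X)\mid X_m=x_m]-\mu\big). \tag{6}$$
The remainder and the rows in $\mathcal I$ contribute $\sqrt\beta\,\mathcal O_P(\sqrt{n'}/n)=o_P(1/n)$.

The function $x\mapsto\langle f,\zeta(x)\rangle$ is the orthogonal projection of $f$ in $L^2(\mathbb P)$ onto the centered additive functions. Given the landmarks, the other rows thus contribute a centered term with variance at most $\|f\|_{L^2(\mathbb P)}^2/n$. Since $f$ vanishes on the landmarks,
$$\|f\|^2_{L^2(\mathbb P)}=\Big\langle f\otimes f,\ \Sigma-\frac1N\sum_{i\in\mathcal I}\phi(X^i)\otimes\phi(X^i)\Big\rangle=\beta\cdot\mathcal O_P(n'^{-1/2}).$$
This proves (4). ∎

#### A.2.2 Proof of Lemma 4.2

We use exponential weights, in the manner of Combes and Thomas (1973). Related decay estimates for quasi-uniform point sets are due to Hangelbroek et al. (2010).

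Write $k(x,y)=\kappa(x-y)$ with $\kappa(x)=\int e^{i\xi\cdot x}S(\xi)\,\mathrm d\xi$. A function $h(x)=\int e^{i\xi\cdot x}\tilde h(\xi)\,\mathrm d\xi$ has $\|h\|^2=\int|\tilde h|^2/S$. We need two facts about $S$.

First, $S$ extends analytically to a strip, and $S(\xi+ia)/S(\xi)=1+\mathcal O(|a|)$ uniformly in $\xi$. Choose $\theta$ so that this ratio is within $1/2$ of $1$ for $|a|\le\theta$. Shifting the contour shows that $\kappa_a(x):=e^{a\cdot x}\kappa(x)$ has $\tilde\kappa_a(\xi)=S(\xi+ia)$.

Second, $S(\xi)S(\omega)\le CS(\xi+\omega)$. By Minkowski's inequality, multiplication by $\chi\in C_c^\infty$ thus has norm at most $C\int|\tilde\chi|S^{-1/2}$ on $\mathcal H$. Fix such a $\chi$ with $\chi=1$ on $B_0$. The functions $\chi(x)e^{a\cdot x}$ with $|a|\le2\theta$, and their translates, are then uniformly bounded multipliers.

By translation we may take $j=0$. By density we may assume that $f$ and $g$ are finite linear combinations of the vectors spanning $W_0$ and $W_{j'}$. Then $f=\sum_lv_l\phi(y_l)$ with $y_l\in B_0\cup Z$, and $f$ vanishes on $Z$.

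For $|a|\le\theta$, put $w_l=v_le^{a\cdot y_l}$ and $\hat w(\xi)=\sum_lw_le^{-i\xi\cdot y_l}$. The function $f_a(x):=e^{a\cdot x}f(x)=\sum_lw_l\kappa_a(x-y_l)$ satisfies $\|f_a\|^2\le\frac94\int|\hat w|^2S$. Since $\chi f=f$ on $B_0\cup Z$,
$$C\|f\|^2\ge\langle f,\chi e^{2a\cdot x}f\rangle=\sum_{l,l'}w_lw_{l'}\kappa_a(y_l-y_{l'})=\int|\hat w(\xi)|^2\operatorname{Re}S(\xi+ia)\,\mathrm d\xi\ge\frac12\int|\hat w|^2S.$$
Thus $\|f_a\|\le C\|f\|$.

The inner product of a function with $g$ depends only on its values on $B_{j'}\cup Z$. On this set, $f$ agrees with $\chi(x-j')e^{-a\cdot x}f_a(x)$. Consequently,
$$|\langle f,g\rangle|\le Ce^{-a\cdot j'}\|f_a\|\,\|g\|\le Ce^{-a\cdot j'}\|f\|\,\|g\|.$$
For $j'\ne0$, take $a=\theta j'/|j'|$. For $j'=0$, take $a=0$. ∎

#### A.2.3 Proof of Lemma 4.3

Put $a=(2-\eta)/4<1/2$, and choose $a'$ with $a<a'<\min_m\nu_m/d_m$.

**Step 1: approximating the features of a unit cube.** The space of $k_m$ is $H^{\nu_m+d_m/2}(\mathbb R^{d_m})$, which embeds in every Hölder space of order less than $\nu_m$. Use Taylor expansions on $\mathcal O(2^l)$ subcubes of side $\mathcal O(2^{-l/d_m})$. They approximate $\phi_m$ on the unit cube within $C2^{-a'l}$, by a map with values in a subspace of dimension $\mathcal O(2^l)$.

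Write each $\phi_m$ as the telescoping sum of these maps, and expand $\otimes_m\phi_m$. The terms with $l_1+\dots+l_M\le L$ take values in a subspace of dimension $\mathcal O(2^LL^{M-1})$. The other terms have total norm $\mathcal O(2^{-a'L}L^{M-1})$. So for every $i\ge1$, some subspace of dimension at most $i$ is within $Ci^{-a}$ of all of $\phi(B_0)$.

**Step 2: successive residuals.** For any $x_1,x_2,\ldots\in B_0$, let $\sigma_i$ be the distance from $\phi(x_i)$ to the span of its predecessors. We claim that
$$\sum_{i\le L}\sigma_i^2\le CL^{1-2a}=CL^{\eta/2}. \tag{7}$$
The determinant argument is familiar from greedy approximation (DeVore et al., 2013; Wenzel et al., 2023).

Consider the Gram matrix of any $s$ of the points. By Step 1, its eigenvalues beyond the $i$-th sum to at most $Csi^{-2a}$. Hence its $i$-th eigenvalue is at most $Csi^{-1-2a}$. Its determinant is then at most $(Cs)^s(s!)^{-1-2a}\le(C's^{-2a})^s$.

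The determinant is also at least the product of the corresponding $\sigma_i^2$. So the $s$-th largest $\sigma_i^2$ is at most $C's^{-2a}$, and summing over $s$ gives (7).

**Step 3: the error in one cube.** Let the $x_i$ be i.i.d. from a probability measure $U$ on $B_0$ with embedding $\mu_U$. Write $\Pi_{(i)}$ for the projection defined by the first $i$ points, and put $v_i=\int\|\Pi_{(i)}^\perp\phi\|^2\,\mathrm dU$.

The $v_i$ decrease, and $v_i=\mathbb E[\sigma_{i+1}^2\mid x_1,\dots,x_i]$. By (7), the conditional expectation of $\sum_{l=i}^{L-1}v_l$ given $x_1,\dots,x_i$ is at most $CL^{\eta/2}$. Therefore
$$L\,\mathbb Ev_L\le CL^{\eta/2},\qquad L^2\,\mathbb Ev_L^2\le2\,\mathbb E\sum_{i=0}^{L-1}v_i\sum_{l=i}^{L-1}v_l\le CL^\eta.$$

The error $\|\Pi_{(2L)}^\perp\mu_U\|$ is at most the norm of the average of $\Pi_{(L)}^\perp(\phi(x_i)-\mu_U)$ over $L<i\le2L$. Given the first $L$ points, these vectors are i.i.d. and centered. They have norm at most $2$ and second moment at most $v_L$. Hence
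$$\mathbb E\|\Pi_{(2L)}^\perp\mu_U\|^4\le\frac{3\,\mathbb Ev_L^2}{L^2}+\frac{4\,\mathbb Ev_L}{L^3}\le CL^{\eta-4}. \tag{8}$$

**Step 4: combining the cubes.** Let $Z$ be a Poisson process with intensity $t\mathbb P$. Put $\rho_j=\|\Pi_Z^\perp\int_{B_j}\phi\,\mathrm d\mathbb P\|$. The cube $B_j$ contains at least $tp_j/2$ points, except with probability $e^{-ctp_j}$. Using only these points in (8) gives
$$\mathbb E\rho_j^4\le Cp_j^4\min\{1,(tp_j)^{\eta-4}\}=Ct^{-4}\min\{(tp_j)^4,(tp_j)^\eta\}.$$
It follows that $\sum_j\mathbb E\rho_j^4\le CD(t)/t^4$ and $\sum_j\mathbb E\rho_j^2\le CD(t)/t^2$. Lemma 4.2 gives $\mathcal E\le C\sum_j\rho_j^2$, so $b(t):=\mathbb E\,\mathcal E\le CD(t)/t^2$.

Let $\mathcal E^{(j)}$ be the error after the points in $B_j$ are replaced by an independent copy $Z_j'$. It is at least the error for $Z\cup Z_j'$. Adding $Z_j'$ enlarges the range of $\Pi_Z$ by a subspace of $W_j$. By Lemma 4.2,
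$$(\mathcal E-\mathcal E^{(j)})_+\le\sup_{f\in W_j,\,\|f\|\le1}\langle f,\Pi_Z^\perp\mu\rangle^2\le C\Big(\sum_{j'}e^{-\theta|j-j'|}\rho_{j'}\Big)^2.$$
The restrictions of $Z$ to the cubes are independent. Theorem A.1 and Young's convolution inequality give
$$\operatorname{Var}\mathcal E\le C\sum_j\mathbb E\rho_j^4\le CD(t)/t^4.$$

**Step 5: a fixed number of points.** Let $\mathcal E_{(N)}$ be the error for the first $N$ points of an i.i.d. sequence. Let $L$ be an independent Poisson variable with mean $t$. Since the error decreases in $N$,
$$\Pr(L\le N)\,\mathbb E\big(\mathcal E_{(N)}-b(t)\big)_+^2+\Pr(L\ge N)\,\mathbb E\big(b(t)-\mathcal E_{(N)}\big)_+^2\le\operatorname{Var}\mathcal E_{(L)}.$$
Likewise, $\Pr(L\le N)\,\mathbb E\,\mathcal E_{(N)}\le b(t)$. For $t=N$, both probabilities are bounded below, which proves the lemma. ∎

Both probabilities also stay bounded below when $N=t+\mathcal O(\sqrt t)$ and $t\to\infty$. Taking $t=\mathbb E|\mathcal I|$ and conditioning on $\mathcal I$, we obtain for the landmarks of N-MHSIC
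$$\mathcal E=\mathcal O_P\big(D(n')/n'^2\big),\qquad \mathcal E-b(t)=\mathcal O_P\big(\sqrt{D(n')}/n'^2\big). \tag{9}$$

#### A.2.4 Two Lemmas for the Proof of Proposition 4.1

**Lemma A.1 (V-HSIC under permutations).**

(a) For every $\mathbb P$ and $r\ge1$, we have $\mathbb E\|\hat C_0-C_X\|+\mathbb E\|\hat C_r\|\le C/\sqrt n$, where $C$ depends only on $M$.

(b) Under a null distribution, $(nT_r^{\mathrm V})_{r=0}^R$ converges in law to a vector of i.i.d. variables with an atomless distribution.

*Proof.* (a) Each of the $M+1$ empirical embeddings has mean squared error at most $1/n$. Telescoping the tensor product bounds the first term.

For the second term, condition on the data. We may also permute the first component, as $\hat C_r$ does not depend on the order of the rows. Each row's feature then has mean $\hat\mu_\otimes$. The law of two distinct rows is within total variation $M/n$ of that of two independent rows. Thus $\mathbb E\|\hat C_r\|^2\le(1+2M)/n$.

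(b) Put $\psi=\phi-\mu-\zeta$. By (6), $\sqrt n\,\hat C_r$ equals $n^{-1/2}$ times the sum of $\psi$ over the rows of copy $r$, up to $o_P(1)$. Each such sequence is tight.

Given the permutations, a row shares entries with at most $MR$ other rows. Since $\mathbb E[\psi(X)\mid X_m]=0$ for all $m$, two summands are uncorrelated unless their rows share at least two entries. For fixed copies and a fixed pair of components, the number of such pairs of rows is the number of fixed points of a uniform permutation. The total is therefore $\mathcal O_P(1)$.

Apply Theorem A.3 conditionally to linear functionals. It shows that $(\sqrt n\,\hat C_r)_r$ converges to i.i.d. centered Gaussian elements with the covariance of $\psi(X)$. This covariance is nonzero, because the top Hoeffding component of $\psi$ is $\otimes_m(\phi_m-\mu_m)\neq0$. The squared norm of such a Gaussian element has no atoms. ∎

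For the next lemma, write $Y=(X_2,\dots,X_M)$ and $u(y)=\prod_{m\ge2}\mu_m(y_m)$.

**Lemma A.2 (Isolated landmarks make $\beta$ fluctuate).** Let the kernels be Gaussian or Matérn. Let $\mathbb P$ be a null distribution under which $u(Y)$ is not almost surely constant. Along a sequence with $n'=o(n)$, suppose there are sets $A_n\subset\mathbb R^{d_1}$ with $J:=n'\mathbb P_1(A_n)\to\infty$ and the following properties.

(i) $c\le n'\mu_1(x)\le C$ for $x\in A_n$.

(ii) For every $\epsilon>0$ there is $K>0$ such that, for large $n$,
$$\|\Pi_Z\phi(z)\|+n'|(\Pi_Z\mu)(z)|\le\epsilon.$$
This is required for all $z\in\operatorname{supp}\mathbb P$ with $z_1\in A_n$, and all finite $Z\subset\operatorname{supp}\mathbb P$ whose first components are at distance at least $K$ from $z_1$.

(iii) $\beta=\mathcal O_P(J/n'^2)$, and $\mathcal E_m=o_P(\sqrt J/n'^2)$ for $m\ge2$.

Then $\beta\ge cJ/n'^2$ whp. If also $n\sqrt J/n'^2\to\infty$, the N-MHSIC test is locally powerless along the sequence.

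*Proof.* Put $s_n=\sqrt J/n'^2$ and
$$\beta'=\|(\Pi_1\otimes I-\Pi)\mu\|^2=\mathcal E-\mathcal E_1\prod_{m\ge2}\|\mu_m\|^2.$$
Then $0\le\beta'-\beta\le\sum_{m\ge2}\mathcal E_m=o_P(s_n)$. We will find many fair coins in which $\beta'$ is strictly monotone, and then use Sperner's theorem as in Erdős (1945).

**Effect of one landmark.** Choose $0<u_-<u_+$ such that $\{u(Y)\le u_-\}$ and $\{u(Y)\ge u_+\}$ have positive probability. In the situation of (ii), adding $z=(z_1,y)$ to $Z$ decreases the squared error by
$$\frac{(\mu(z)-(\Pi_Z\mu)(z))^2}{1-\|\Pi_Z\phi(z)\|^2}=\mu_1(z_1)^2u(y)^2+\mathcal O(\epsilon/n'^2).$$
Fix a small $\epsilon$ and the corresponding $K$. Moving $y$ from $\{u\le u_-\}$ to $\{u\ge u_+\}$ then decreases $\mathcal E$ by at least $c/n'^2$. It leaves $\mathcal E_1$ unchanged, so $\beta'$ decreases by the same amount.

**The coins.** The law of $Y$ can be generated as follows. With a small fixed probability, a row is *marked*. A marked row draws one candidate from each of the two sets and selects one by a fair coin. An unmarked row draws from the remaining part of the law.

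Fix $r\ge1$, and condition on all permutations and index draws. Call $i\in\mathcal I$ *fresh* if none of $X_2^i,\dots,X_M^i$ occurs in a landmark of copy $r$. Before conditioning, an index fails to be fresh with probability at most $Mn'/n$. So whp at least $n'/4$ indices are fresh.

Let $V$ count the fresh, marked landmarks whose first component lies in $A_n$ and is at distance at least $K$ from those of all other landmarks. Since $k_1$ is positive, (i) implies that a ball of radius $K$ centered in $A_n$ has mass at most $C/n'$. Hence $\mathbb EV\ge cJ$.

Resampling one row changes $V$ by at most a constant, because a ball of radius $K$ holds boundedly many $K$-separated points. There is no change unless the old or new first component lies in $A_n$, or within $K$ of another landmark's first component in $A_n$. This event has probability at most $CJ/n'$. Theorem A.1 gives $\operatorname{Var}V\le CJ$, so $V\ge cJ$ whp.

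Now condition on everything except the coins of these $V$ landmarks. Then $\beta_r$ is fixed. The variable $\beta'$ is a nonnegative function on $\{0,1\}^V$ that drops by at least $c/n'^2$ whenever a coordinate is raised. Whp at least $V/3$ coordinates can be raised, which proves the lower bound on $\beta$.

Moreover, the preimage of an interval shorter than $c/n'^2$ is an antichain. By Theorem A.2, for each $\delta>0$,
$$\Pr(|\beta_0-\beta_r|\le\delta s_n)\le C\delta+o(1). \tag{10}$$

**Loss of power.** Suppose $ns_n\to\infty$. By (4), (iii) and $J\le n'$,
$$T_r^{\mathrm N}=\beta_r+\mathcal O_P\big(1/n+\sqrt{s_n/n}\big)=\beta_r+o_P(s_n).$$
By (10), the test agrees whp with rule (2) applied to $\beta_0,\dots,\beta_R$. By contiguity, this agreement persists under local alternatives.

Under $\mathbb P$, the $\beta_r$ are exchangeable and whp distinct. So the rule based on them rejects with probability tending to $\alpha$.

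This rule reads only $\mathcal O(n')$ rows, selected independently of the data. For a local alternative, the squared Hellinger distance between $\mathbb P^{(n)}$ and $\mathbb P$ is $\mathcal O(1/n)$. Otherwise the $n$-fold products would be asymptotically singular along a subsequence. The law of $\mathcal O(n')=o(n)$ rows thus changes by $o(1)$ in total variation, and the rejection probability still tends to $\alpha$. ∎

#### A.2.5 Proof of Proposition 4.1

**Sufficiency.** Choose $\eta\in(0,\gamma)$ so that Lemma 4.3 applies. Under a null distribution,
$$\beta=\mathcal E-\|\mu\|^2+\prod_m\big(\|\mu_m\|^2-\mathcal E_m\big).$$
This is a Lipschitz function of $\mathcal E,\mathcal E_1,\dots,\mathcal E_M$. The function $D$ of a marginal is at most that of $\mathbb P$, since $x\mapsto\min\{x,x^\eta\}$ is subadditive.

Put $s_n=\sqrt{D(n')}/n'^2$. By (9), there are constants $b_n$ with $\beta=b_n+\mathcal O_P(s_n)$. Since $D(n')\le n'$, we also have $\beta/\sqrt{n'}=\mathcal O_P(s_n)$. If
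$$n\sqrt{D(n')}/n'^2\to0, \tag{11}$$
then (4) gives $T_r^{\mathrm N}=T_r^{\mathrm V}+b_n+o_P(1/n)$ for all $r$. By Lemma A.1(b), the differences $T_r^{\mathrm N}-T_0^{\mathrm N}$ and $T_r^{\mathrm V}-T_0^{\mathrm V}$ have the same sign whp. So (11) implies that the tests match.

It remains to bound $D$. Let $D_0(t)=\sum_j\min\{1,tp_j\}$. Take a smooth $\chi$ that equals $1$ on $B_0$ and is supported in $(-1,2)^d$. When $j$ ranges over one residue class modulo $3$, the translates $\chi(\cdot-j)$ have disjoint supports.

The norm of $\mathcal H$ is dominated by a Sobolev norm of integer order. Hence $h=\sum_jv_j\chi(\cdot-j)$ satisfies
$$\|h\|^2\le C\sum_jv_j^2,\qquad \langle h,\Sigma h\rangle\ge\sum_jp_jv_j^2.$$
By the min-max principle, the $i$-th eigenvalue of $\Sigma$ is at least $c$ times the $i$-th largest $p_j$ in the class. Summing over the $3^d$ classes gives $D_0(t)\le C\mathcal N_X(1/t)=o(t^\gamma)$.

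Since also $D_0(t)\le t$, we have $D_0(t)\le Ct^\gamma$ for all $t>0$. As $\eta<\gamma$, dominated convergence yields
$$D(t)\le2\sum_{l\ge0}2^{\eta l}D_0(2^{-l}t)=o(t^\gamma).$$
Thus $n'\ge cn^{2/(4-\gamma)}$ implies (11).

For (b), the triangle inequality in (1) gives
$$\sqrt{T^{\mathrm N}}=\sqrt\beta+\mathcal O_P(n^{-1/2}). \tag{12}$$
By (9), $\beta\le\mathcal E=o_P(n'^{\gamma-2})$, which proves sufficiency in (b).

**Necessity.** Suppose the liminf in (a) is zero. Start from $n_0=N_0=1$. At stage $l\ge1$, put $\epsilon_l=2^{-l-1}n_{l-1}^{-2}$. Choose $n_l>n_{l-1}$ so that $N_l:=n'(n_l)$ and $J_l:=\lfloor\epsilon_lN_l^\gamma\rfloor$ satisfy
$$J_l\ge l,\qquad lN_{l-1}^2\le N_l\le n_l/l,\qquad n_l\sqrt{J_l}/N_l^2\ge l. \tag{13}$$

Let $\mathbb P_1$ have, for each $l$, a block of $J_l$ atoms of mass $1/N_l$. One further atom carries the remaining mass, which is at least $1/2$. List the masses as $w_1\ge w_2\ge\cdots$. Place the atoms successively, so far apart that $k_1(x_i,x_j)\le4^{-j}w_j^2$ for $i<j$. Then
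$$\sum_{i\ne j}k_1(x_i,x_j)\le w_j^2/2\quad\text{for every }j. \tag{14}$$

For $m\ge2$, let $\mathbb P_m$ have two atoms of masses $1/3$ and $2/3$. Then $u(Y)$ is not constant. By (14), every Gram matrix of distinct points in the support of $\mathbb P=\otimes_m\mathbb P_m$ has its spectrum in a fixed interval $[c,C]$.

For each atom $z$ we have $\Sigma\succeq\mathbb P(z)\,\phi(z)\otimes\phi(z)$. Hence
$$\mathcal N_X(\lambda)\le\sum_z\frac{\mathbb P(z)}{\mathbb P(z)+\lambda}\le C\Big(1+\sum_lJ_l\min\{1,(N_l\lambda)^{-1}\}\Big).$$
After multiplication by $\lambda^\gamma$, the $l$-th summand is at most $\epsilon_l$ and tends to zero as $\lambda\to0$. So $\mathbb P\in\mathcal P_\gamma$.

We check Lemma A.2 along $(n_l)$, with $A_{n_l}$ the $l$-th block, so that $J=J_l$.

- Condition (i) follows from (14).
- For $z,Z$ as in (ii), the bound on the Gram spectrum gives $\|\Pi_Z\phi(z)\|^2\le C\sum_{z'\in Z}k(z,z')^2\le CN_l^{-4}$. Since $|(\Pi_Z\mu)(z)|\le\|\Pi_Z\phi(z)\|$, condition (ii) follows.
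- The extra atom and the earlier blocks give $\mathcal O(N_{l-1})$ support points, each of mass at least $c/N_{l-1}$. By (13), they are all landmarks whp, and then $\mathcal E_m=0$ for $m\ge2$. The later blocks have total mass at most $n_l^{-2}$. Thus $\sqrt\beta\le C\sqrt{J_l}/N_l+n_l^{-2}$ whp, which gives (iii).

The N-MHSIC test is therefore locally powerless along $(n_l)$.

The V-HSIC test is not. Take bounded, centered, nonzero $h_1(x_1)$ and $h_2(x_2)$, and let $\mathrm d\mathbb P^{(n)}=(1+th_1h_2/\sqrt n)\,\mathrm d\mathbb P$. Gaussian and Matérn embeddings are injective on finite signed measures, so $\mathrm{HSIC}(\mathbb P^{(n)})=ct/\sqrt n$ with $c>0$. By Lemma A.1(a) and Markov's inequality, the V-HSIC test has power at least $1-C/t$. This exceeds $\alpha$ for large $t$, so the tests do not match.

For (b), replace the last requirement in (13) by $n_lJ_l/N_l^2\ge l$. Lemma A.2 gives $n_l\beta\to\infty$ in probability, and (12) concludes the proof. ∎

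#### A.2.6 Proof of Proposition 4.2

Put $\gamma=1/(1+q)$, so that $n_*=n^{2/(4-\gamma)}$. Fix $\eta\in(0,\gamma/2)$. Lemma 4.3 applies because $\nu_m\ge1/2$.

The Student density satisfies $\varrho(x)\asymp(1+|x|)^{-1/\gamma}$. Splitting the sum at $|j|=t^\gamma$ shows that the function $D$ of $\mathbb P_1$ is at most $Ct^\gamma$ for all $t>0$. The cube probabilities of a normal law have summable powers of every positive order. Hence $D(t)\le Ct^\gamma$ for the joint distribution, and $D(t)\le Ct^\eta$ for each normal marginal. If $n'/n_*\to\infty$, then (11) holds and the tests match.

If $n'/n_*\to0$, apply Lemma A.2 with $A_n=[n'^\gamma,2n'^\gamma]$. On this set $\varrho\asymp1/n'$, so $J\asymp n'^\gamma$ and $n\sqrt J/n'^2\to\infty$. The function $u$ is positive and vanishes at infinity, so $u(Y)$ is not constant. Condition (i) holds since $\mu_1\asymp\varrho$, and (iii) follows from (9).

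For (ii), use that $C_c^\infty(\mathbb R)$ is dense in the space of $k_1$. Choose $g$ supported in $(-K,K)$ with $\|g-\phi_1(0)\|\le\epsilon_K$, where $\epsilon_K\to0$ as $K\to\infty$. The function $g(\cdot-z_1)\otimes\bigotimes_{m\ge2}\phi_m(z_m)$ vanishes on $Z$. Hence $\|\Pi_Z\phi(z)\|\le\epsilon_K$.

Lemma 4.2, applied to $Z$ and to the empty set, also gives $|(\Pi_Z\phi(z))(x)|\le Ce^{-\theta|x-z|}$. Taking the geometric mean of the two bounds,
$$|(\Pi_Z\mu)(z)|=\Big|\int(\Pi_Z\phi(z))\,\mathrm d\mathbb P\Big|\le C\sqrt{\epsilon_K}\int e^{-\theta|x_1-z_1|/2}\varrho(x_1)\,\mathrm dx_1\le\frac{C\sqrt{\epsilon_K}}{n'}.$$
This is (ii). ∎

#### A.2.7 Proof of Proposition 4.3

**(a)** On each copy,
$$\big|\sqrt{T^{\mathrm N}}-\sqrt{T^{\mathrm V}}\big|\le\|\Pi^\perp\hat\mu\|+\sum_m\|\Pi_m^\perp\hat\mu_m\|.$$
Given the copy, the landmarks are i.i.d. from its empirical measure. Comparing each projection with the plain average of the landmark features shows that each term on the right has second moment at most $1/n'$.

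A test rejects if $\sqrt{T_0}>\mathrm{HSIC}(\mathbb P)/2>\max_{r\ge1}\sqrt{T_r}$. Lemma A.1(a) and Markov's inequality give both bounds.

**(b)** Let $X_3,\dots,X_M$ be constant. Let $X_1$ have two groups of $\lfloor n'/6\rfloor$ and $\lfloor n'/12\rfloor$ atoms. Each group has mass $1/2$, spread uniformly. The atom masses are thus asymptotically $a/n'$, with $a=3$ in the first group and $a=6$ in the second.

Let $X_2$ take two values. The conditional probability of the first value is $1/3-\delta$ in the first group and $1/3+\delta$ in the second. Its marginal probability is $1/3$.

For given $n$, there are finitely many configurations of data and landmarks. For each of them, the statistics are continuous in the Gram matrices of the atoms near the identity. By spacing the atoms widely, we may therefore compute with orthonormal features, at an error of at most $n^{-2}$. In particular, $n'\,\mathrm{HSIC}^2(\mathbb P^{(n)})\to9\delta^2$.

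We replace $(\hat\mu,\hat\mu_\otimes)$ by $(\mu,\otimes_m\mu_m)$ on copy $0$. On the other copies, we replace both by $\otimes_m\mu_m$. By Lemma A.1(a) and its proof, this changes each $\sqrt{T_r^{\mathrm N}}$ by $\mathcal O_P(n^{-1/2})=o_P(n'^{-1/2})$.

Whp both values of $X_2$ occur among the landmarks. The resulting statistic on copy $0$ is then a sum over pairs $(x_1,x_2)$.

- A pair that is a landmark contributes $(\mathbb P(x_1,x_2)-\mathbb P_1(x_1)\mathbb P_2(x_2))^2$.
- Any other pair contributes $(\mathbb P_1(x_1)\mathbb P_2(x_2))^2$ if $x_1$ occurs in a landmark, and zero otherwise.

Consider $n'$ i.i.d. landmarks. An atom of mass $a/n'$ with conditional probability $v$ has mean contribution $(a/n')^2(f_a(v)+o(1))$, where
$$f_a(v)=\big(v-\tfrac13\big)^2\big(2-e^{-av}-e^{-a(1-v)}\big)+\tfrac49\big(e^{-a(1-v)}-e^{-a}\big)+\tfrac19\big(e^{-av}-e^{-a}\big).$$
Changing one landmark changes the sum by $\mathcal O(n'^{-2})$, so its variance is $\mathcal O(n'^{-3})$.

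In each copy, only $\mathcal O_P(n'^2/n)=o_P(n')$ landmarks involve a repeated use of a data row. The others are i.i.d., from $\mathbb P^{(n)}$ on copy $0$ and from the product of its marginals on the other copies. Hence, in probability,
$$n'T_0^{\mathrm N}\to\tau(\delta),\qquad n'T_r^{\mathrm N}\to\tau(0)\quad(r\ge1),\qquad \tau(\delta):=\tfrac32f_3\big(\tfrac13-\delta\big)+3f_6\big(\tfrac13+\delta\big).$$

The derivative $f_a'(1/3)=\frac a9(4e^{-2a/3}-e^{-a/3})$ is positive for $a=3$ and negative for $a=6$. So $\tau(\delta)<\tau(0)$ for a small fixed $\delta>0$. The observed statistic is then whp the smallest of the $R+1$ values, and the test does not reject. ∎

#### A.2.8 Proof of Proposition 5.1

Given the empirical marginals, the shuffled landmarks are independent of how the entries are arranged in rows. Under independence, the $R+1$ copies are therefore exchangeable given the empirical marginals and the landmarks. This gives the level.

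The projections $\Pi,Q$ and the vector $\hat\mu_\otimes$ are common to all copies. By (3), the test only compares the values $\|\Pi\hat C_r\|^2$.

Every open box that meets $\times_m\operatorname{supp}\mathbb P_m$ has whp a mass bounded away from zero under the product of the empirical marginals. It thus contains a landmark whp. So (5) holds for the shuffled landmarks, whether or not $\mathbb P$ is a product.

Under a null distribution, (5) gives $n\|\Pi\hat C_r\|^2=nT_r^{\mathrm V}+o_P(1)$. By Lemma A.1(b), the tests match.

Under a fixed alternative, $C_X\in\mathcal H_0$. By (5) and Lemma A.1(a), $\|\Pi\hat C_0\|\to\mathrm{HSIC}(\mathbb P)>0$ and $\|\Pi\hat C_r\|\to0$ for $r\ge1$, in probability. The test therefore rejects whp. ∎
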